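# Polya Trees and Attracting Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $F$ be the random distribution function of a Polya tree whose urns are of bounded size and hold at least one ball of each color. Let $\alpha$ be an independent uniform variable, and let $G$ be any map made of finitely many continuous, strictly monotone pieces. For every starting point fixed in advance, the orbit under $x\mapsto G(F(x)+\alpha)$ converges almost surely to an attracting cycle. Without the shift $\alpha$, the same holds for interior starting points unless the orbit accumulates at 0 or 1. The map $G$ need not be smooth, continuous or invertible, and it may be strongly expanding. One consequence is that the circle homeomorphisms with irrational rotation number form a Haar null set.

Mathematics Subject Classification. Primary 60G57, 37E05. Secondary 37E10, 28C10.

## 1. Introduction

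A tree of urns gives a concrete way to pick an increasing homeomorphism of $[0,1]$ at random. Let $E=\{0,\dots,k\}$, $k\ge1$, and attach to each finite word $p\in E^*$ an urn with $u(p)_i$ balls of color $i$. Mauldin, Sudderth and Williams (1990) showed that reinforced sampling down this tree yields the digits, to base $k+1$, of an exchangeable sequence of points. They also identified the random measure $\Theta$ which directs the sequence. (See also Ferguson (1974).) Throughout this paper we assume that, for some finite $M$,

$$1\le u(p)_i\le M\qquad\text{for all } p\in E^*,\ i\in E. \tag{1.1}$$

The distribution function $F(x)=\Theta[0,x]$ is then almost surely a homeomorphism. With two colors and one ball of each in every urn, it is the random homeomorphism of Dubins and Freedman (1967) and of Graf, Mauldin and Williams (1986).

A probability on homeomorphisms gives a meaning to a question which goes back to Ulam: what does a typical transformation do under iteration? Downarowicz, Mauldin and Warnock (1992) followed the Dubins–Freedman homeomorphism by a uniform rotation of the circle. They showed that every rational rotation number has positive probability, and left open whether there is almost surely a periodic point.

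This paper treats the question for all piecewise monotone maps at once. Call a map $G$ from a compact interval into $[0,1]$ *piecewise monotone* if there is a finite set $Z$, containing the endpoints, such that $G$ is continuous and strictly monotone on each component of the complement of $Z$. These components are the *laps* of $G$. Set

$$\Phi(x)=F(x)+\alpha,\qquad h=G\circ\Phi. \tag{1.2}$$

In the *shifted model*, $G$ is defined on $[0,2]$ and $\alpha$ is uniform on $[0,1]$ and independent of $F$. In the *unshifted model*, $G$ is defined on $[0,1]$ and $\alpha=0$. A *sink* is a periodic orbit near which $h$ is continuous and which attracts every point of some neighborhood.

The main result (Theorem 5.1) is that, in the shifted model, **for every piecewise monotone $G$ and every fixed $x_0$, the orbit of $x_0$ converges to a sink with probability one.** In the unshifted model the same is true for $0<x_0<1$, unless the orbit accumulates at 0 or 1.

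Thus, in the shifted model, the critical values of $h$ and Lebesgue almost all points are attracted to sinks, and there is no absolutely continuous invariant probability (Corollary 5.1). This holds for interval exchanges, for multimodal and Lorenz maps, and for $G(y)=Ly \bmod 1$ however large $L$ may be.

The situation for smooth families is quite different. There the parameters with irrational rotation number can have positive measure (Herman (1977)), and so can those with an absolutely continuous invariant probability (Jakobson (1981)). Attraction of all critical points to sinks is a dense property (Kozlovski, Shen and van Strien (2007)), but not an almost sure one. Almost sure periodicity is known for critical circle maps (Świątek (1988)) and for piecewise affine contractions (Nogueira, Pires and Rosales (2018)). Those results rest on control of distortion or on uniform contraction, and neither is available for (1.2).

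When $G$ comes from a circle homeomorphism, $h$ almost surely has a finite, positive number of cycles, each attracting or repelling (Theorem 6.1). Rotations give the case of Downarowicz, Mauldin and Warnock. The freedom to use an arbitrary homeomorphism has a further consequence. Darji, Elekes, Kalina, Kiss and Vidnyánszky (2020) described the conjugacy classes of circle homeomorphisms which are not Haar null. They showed for the interval, but not for the circle, that the remaining classes together are Haar null. Corollary 6.1 supplies the description of almost every circle homeomorphism in this sense.

The main idea is to describe one tree of intervals in two ways. The digits of a point chosen without reference to $F$ tend to lead into intervals which are lighter than their expected mass. The digits of a point whose $F$-value is prescribed do not. The intervals needed to follow an orbit for $N$ steps admit both descriptions, and this forces their tree to have size $O(N)$. In so small a tree there are many places where a change of bounded cost closes the orbit. Closing an orbit by a local change is the idea of Pugh (1967). Comparing probabilities by counting local changes is familiar from percolation, as in Aizenman and Grimmett (1991).

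Section 2 collects the facts needed about Polya trees. Section 3 bounds the size of the tree, and section 4 closes the orbit. The main theorem is completed in section 5 and applied to the circle in section 6. Some remarks follow in section 7.

## 2. Cells, splits, and orbits

Let $b=k+1$ and let $d$ be the number of laps of $G$. The letter $K$ denotes a constant which may change from line to line. All constants depend only on $k$, $M$ and $d$.

A *cell* of level $m$ is an interval $[jb^{-m},(j+1)b^{-m}]\subset[0,1]$. Cells are identified with words, so that the children of $J$ are $J0,\dots,Jk$. The endpoints of these children are the *division points* of $J$. A *cut point* is an endpoint of some cell. Each cut point in $(0,1)$ is an interior division point of exactly one cell, called its *source*. The *branch* of $x$ is the decreasing sequence of cells, one of each level, which contain $x$. If there are two such sequences, fix one.

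By Theorem 4.2 of Mauldin, Sudderth and Williams (1990), we may take
$$\Theta(Ji)=V_i(J)\,\Theta(J),$$
where the *splits* $V(J)=(V_0(J),\dots,V_k(J))$ are independent and $V(J)$ is Dirichlet with parameter $u(J)$. By their Corollary 5.2, $F$ is almost surely continuous. It is strictly increasing because all $V_i(J)$ are positive. Write $\lambda(J)=\mathbb E\,\Theta(J)$.

Under (1.1) the Dirichlet densities are uniformly bounded. So any one or two of the partial sums $V_0+\dots+V_{i-1}$, $1\le i\le k$, have a joint density bounded by $K$. Also, for some $\kappa>0$ and every split,

$$\mathbb E\Big(\frac{V_i}{\mathbb EV_i}\Big)^{1/2}\le e^{-\kappa},\qquad \mathbb E\big(\max_i V_i\big)^{1/2}\le e^{-\kappa},\qquad \mathbb E\big(\min_i V_i\big)^{-1/2}\le K. \tag{2.1}$$

Indeed, the first two expectations are less than one and are continuous in the parameter, which lies in $[1,M]^b$. The third bound follows from the bounded density.

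**Lemma 2.1.** Let $J$ be a cell, and let $H$ be $Ji$ with $0<i<k$, or $J0i$ with $i>0$, or $Jki$ with $i<k$. Let $P\subset H$ be a cell and let $\beta$ be a real number. Condition on $\alpha$ and on all splits except those of the one or two cells $J'$ with $H\subsetneq J'\subset J$. Then the conditional probability that $\beta\in\Phi(P)$ is at most $K\,\Theta(P)/\Theta(H)$.

*Proof:* The conditioning fixes $\Phi(J)$, which we rescale to $[0,1]$. It also fixes $\rho=\Theta(P)/\Theta(H)$ and the relative position of $\Phi(P)$ in $\Phi(H)$. Write $\Phi(H)=[a,a+w]$. We claim that $(a,w)$ has a density at most $K/w$.

This is clear if $H=Ji$. Suppose $H=J0i$ and put $v=V_0(J)$, so that $v\ge w$. If $i=k$, then $a+w=v$ and $a/v$ is a partial sum of $V(J0)$, so the density is at most $K/v$. If $i<k$, the density given $v$ is at most $K/v^2$, and integration over $v\ge w$ gives the claim. The case $H=Jki$ is symmetric.

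For each $w$, the event $\beta\in\Phi(P)$ confines $a$ to an interval of length $\rho w$. Its probability is therefore at most $\int_0^1(K/w)\rho w\,dw=K\rho$. □

Now fix $x_0\in[0,1]$, with $0<x_0<1$ in the unshifted model. Put $y_n=\Phi(x_n)$ and $x_{n+1}=G(y_n)$. Let $W_n$ be the largest cell on the branch of $x_n$ which is on none of the branches of $x_0,\dots,x_{n-1}$. Thus $W_0=[0,1]$. Let $\mathcal F_n$ be generated by $\alpha$ and the splits along the branches of $x_0,\dots,x_{n-1}$.

**Lemma 2.2.**

(a) Almost surely the $x_n$ are distinct, no $x_n$ with $n\ge1$ is a cut point, and no $y_n$ belongs to $Z$.

(b) Both $x_n$ and $W_n$ are $\mathcal F_n$-measurable. Given $\mathcal F_n$, the splits $V(J)$, $J\subset W_n$, are independent and have their original distributions.

*Proof:* Use induction. Suppose that $x_0,\dots,x_n$ are distinct and $x_1,\dots,x_n$ are not cut points. Each $y_j$ is determined by $\alpha$ and the splits along the branch of $x_j$, which gives the measurability. For a fixed cell $W$, the event $\{W_n=W\}$, and the variables generating $\mathcal F_n$ on that event, can be computed without the splits of cells contained in $W$. This proves (b) at stage $n$.

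Next, $y_n$ almost surely avoids the countable set consisting of $Z$ and the $G$-preimages of the cut points and of $x_0,\dots,x_n$. For $n=0$ in the shifted model, this is because $\alpha$ is uniform. In all other cases $x_n$ is interior to $W_n$. Then, given $\mathcal F_n$ and the splits strictly below $W_n$, the value $y_n$ is a nonconstant affine function of $V(W_n)$. This completes the induction. □

**Definition.** A cell $C$ is a *trap* if, for some $q\ge1$, each set $\Phi(h^j(C))$, $0\le j<q$, lies in a lap and $h^q(C)\subset\operatorname{int}C$. The orbit is *trapped* if some $x_n$ lies in a trap.

## 3. The tree of an orbit which is not trapped

Let $\mathcal U$ be the event that Lemma 2.2(a) holds and the orbit is not trapped. In the unshifted model, fix an integer $j_0$ and require also that the whole orbit lie in $[b^{-j_0},1-b^{-j_0}]$. Our aim in this section and the next is to show that $\mathbb P(\mathcal U)=0$.

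Work on $\mathcal U$ and fix $N\ge1$. We define cells $C_n$ on the branch of $x_n$ backward in time, writing $D_n$ for the child of $C_n$ on that branch. Put $C_N=W_N$. For $n<N$, let
$$I_n=\{y \text{ in the lap of } y_n:\ G(y)\in\operatorname{int}D_{n+1}\}.$$
This is an open interval containing $y_n$. Let $C_n$ be the largest cell on the branch of $x_n$ such that

$$C_n\subset W_n\quad\text{and}\quad\Phi(C_n)\subset I_n. \tag{3.1}$$

Then $h(C_n)\subset\operatorname{int}D_{n+1}$.

The cells $C_0,\dots,C_N$ have disjoint interiors. To see this, let $i<n$. By (3.1), $C_n$ is not on the branch of $x_i$. If $C_i$ were on the branch of $x_n$, then $C_n\subset W_n\subset C_i$, and $C_i$ would be a trap. So neither cell contains the other.

Let $T_N$ be the set of strict ancestors of the cells $C_n$. Define the *segments*
$$\sigma_n=\{J:\ C_n\subsetneq J\subset W_n\},\qquad \ell_n=\#\sigma_n.$$
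They partition $T_N$, a cell of $T_N$ belonging to the segment of the first branch which passes through it. In particular, all strict ancestors of $W_n$ lie in segments with index less than $n$.

If $\ell_n\ge1$, let $P_n$ be the parent of $C_n$. By the maximality of $C_n$, the interval $\Phi(P_n)$ contains $y_n$ but is not contained in $I_n$. So we can choose an endpoint $\beta_n$ of $I_n$ with

$$\beta_n\in\Phi(P_n). \tag{3.2}$$

Notice that the endpoints of $I_n$ are determined by $G$, a lap, and the cell $D_{n+1}$.

**Theorem 3.1.** There is a constant $K_0$ such that $\mathbb P(\mathcal U,\ \#T_N>K_0N)\to0$ as $N\to\infty$.

*Proof:* Let $\mathcal U_S=\mathcal U\cap\{\#T_N=S\}$. We show that $\mathbb P(\mathcal U_S)$ is exponentially small in $S$ when $N$ and $S/N$ are large.

First divide the segments into parts. If $\ell_n\ge1$, consider the word of length $\ell_n-1$ leading from $W_n$ to $P_n$. Its *run* is its longest initial stretch consisting only of 0's or only of $k$'s. Let $r_n\ge0$ be the length of the run, and let $R_n$ be the cell to which the run leads. If the word continues, let $H_n$ be the next cell. The remaining letters, which lead from $H_n$ to $P_n$, form the *tail*, of length $t_n$. Parts which do not exist have length zero. Thus

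$$S\le\sum r_n+\sum t_n+2(N+1). \tag{3.3}$$

*Step 1. Counting.* The *configuration* of an outcome is the list of its cells $W_n,C_n,D_n$, the laps of its $y_n$, and its points $\beta_n$. Only configurations which arise from outcomes in $\mathcal U_S$ will be considered. The *frame* of a configuration consists of the following data.

(i) The left-to-right order of $x_0,\dots,x_N$. There are at most $(d+1)^{2(N+1)}$ possibilities. Indeed, go through the points from left to right. For each point $x_n$ record the lap of $y_n$ and the lap of $y_{n-1}$, with a blank in the first place if $n=N$ and in the second if $n=0$. Monotonicity on each lap then determines the successor of every point, and hence all the times.

(ii) The properly nested word obtained by writing, from left to right, a pair of parentheses for each $W_n$ and a dot for each $C_n$. There are at most $3^{3(N+1)}$ possibilities.

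(iii) The numbers $\ell_n$ and $r_n$. There are at most $\binom{S+N+1}{N+1}^2$ possibilities.

(iv) The unordered set of places at which $W_1,\dots,W_N$ are attached. Here the cells of $T_N$ are numbered $1,\dots,S$, segment by segment and from the top down, and a place is such a number together with a letter. There are at most $\binom{bS}{N}$ possibilities.

(v) For each $n$, whichever of the following exist: the letter of the run, the last letters of $H_n$, $C_n$ and $D_n$, the lap of $y_n$, and which end of $I_n$ is $\beta_n$. There are at most $K^{N+1}$ possibilities.

The frame and the tails determine the configuration. More precisely, the frame and the tails with index less than $n$ determine $W_n$, and therefore $H_n$. For (i) assigns a time to each dot, and the parentheses of $W_n$ are those whose least enclosed time is $n$. If $n\ge1$, the next enclosing pair identifies the segment $\sigma_i$, $i<n$, to which $W_n$ is attached. Once $\sigma_i$ is known, (iv) lists the cells attached to it, and these are matched with their times in left-to-right order.

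Since $\binom am\le(ea/m)^m$, for any $K$ and any $\varepsilon>0$ we have

$$K^{N+1}\cdot\#\{\text{frames}\}\le e^{\varepsilon S} \tag{3.4}$$

whenever $S/N$ is sufficiently large.

*Step 2. Long tails are unlikely.* On $\mathcal U_S$, put
$$X=\prod_{n:\,t_n>0}\frac{\Theta(P_n)/\Theta(H_n)}{\lambda(P_n)/\lambda(H_n)}.$$

First follow the orbit forward. Fix values for all the $r_n$ and $t_n$. On the event that these values occur, $X$ is the product of the ratios $V_i(J)/\mathbb EV_i(J)$ met along the branch of $x_n$ at $t_n$ prescribed levels below $W_n$, for $n=0,\dots,N$. This last product is defined for almost every outcome, and its $n$th group of factors is $\mathcal F_{n+1}$-measurable. By Lemma 2.2(b) and (2.1), its square root has expectation at most $e^{-\kappa\sum t_n}$. Sum over the values and use (3.4) to get

$$\mathbb E\big[X^{1/2}e^{\kappa\sum t_n};\ \mathcal U_S\big]\le e^{\varepsilon S}. \tag{3.5}$$

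Next fix an entire configuration, so that its cells and its points $\beta_n$ are not random. Then
$$\mathbb E\prod_{n:\,t_n>0}1\{\beta_n\in\Phi(P_n)\}\,\frac{\Theta(H_n)}{\Theta(P_n)}\le K^{N+1}.$$
To see this, note that the $n$th factor involves only $\alpha$ and the splits in $\sigma_0,\dots,\sigma_n$. Integrate over the segments in decreasing order of $n$. At each stage apply Lemma 2.1, taking for $J$ the cell $W_n$ if $r_n=0$ and the parent of $R_n$ otherwise.

Multiply this bound by $\prod\lambda(P_n)/\lambda(H_n)$ and sum over the configurations with a given frame. These multipliers add up to at most one, because $H_n$ is determined by the earlier tails and the subcells of $H_n$ of a given level have total $\lambda$-mass $\lambda(H_n)$. The actual configuration satisfies (3.2), so (3.4) gives

$$\mathbb E\big[X^{-1};\ \mathcal U_S\big]\le e^{\varepsilon S}. \tag{3.6}$$

Fix $0<\delta\le1/4$ with $\delta\log b\le\kappa/(16k)$. Use (3.6) where $X\le e^{-\kappa\delta S}$ and (3.5) elsewhere. The result is

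$$\mathbb P\Big(\mathcal U_S,\ \sum t_n\ge\delta S\Big)\le2e^{\varepsilon S-\kappa\delta S/2}. \tag{3.7}$$

*Step 3. Long runs are unlikely.* Fix a configuration with $\sum t_n<\delta S$. Identify a nonempty run with its $r_n$ cells $J$, $R_n\subsetneq J\subset W_n$. These cells and $R_n$ have a common endpoint $e_n$. Different runs have no cell in common.

In the unshifted model, discard the runs with $e_n\in\{0,1\}$. They contain at most $2j_0$ cells. In the shifted model, keep them, and give 0 and 1 a fictitious common source $*$ with $\Theta(*)=1$. By (3.3), the remaining runs contain at least $S/2$ cells when $N$ and $S/N$ are large.

Classify these runs by the point $e_n$ and the side of $e_n$ on which they lie. At most $2k$ classes belong to any one source. For each source which occurs, retain a class of greatest total length. The retained runs contain at least $S/(4k)$ cells. Let $Y$ be the product of $\max_iV_i$ over these cells. By (2.1),
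$$\mathbb EY^{1/2}\le e^{-\kappa S/(4k)}.$$

For each such source $J$, let $n$ be the index of its deepest retained run, and put
$$U_J=|\Phi(e_n)-\beta_n|/\Theta(J).$$
If (3.2) holds, then $\beta_n$ and $\Phi(e_n)$ both lie in $\Phi(R_n)$, so $U_J\le\Theta(R_n)/\Theta(J)$. The path from $J$ to $R_n$ passes through all the retained runs belonging to $J$. Hence (3.2) implies $\prod_JU_J\le Y$.

Given $\alpha$ and the splits strictly above $J$, the variable $U_J$ is the distance from a constant to a partial sum of $V(J)$. Likewise $U_*$ is the distance from a constant to $\alpha$. Integration from the deepest source upward gives $\mathbb E\prod_JU_J^{-1/2}\le K^{N+1}$. By the Cauchy–Schwarz inequality, the probability that the configuration occurs is at most
$$\mathbb E\Big(Y\Big/\prod_JU_J\Big)^{1/4}\le K^{N+1}e^{-\kappa S/(8k)}.$$
A frame with $\sum t_n<\delta S$ belongs to at most $b^{\delta S}$ configurations. So, by (3.4) and the choice of $\delta$,

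$$\mathbb P\Big(\mathcal U_S,\ \sum t_n<\delta S\Big)\le e^{\varepsilon S-\kappa S/(16k)}. \tag{3.8}$$

Take $\varepsilon<\min\{\kappa\delta/2,\ \kappa/(16k)\}$, choose $K_0$ accordingly, and sum (3.7) and (3.8) over $S>K_0N$. □

## 4. Closing an orbit

We now change finitely many splits so that two points of the orbit are sent into the same small interval.

Let $B_0,\dots,B_{r+1}$ be consecutive cells, not necessarily of one level, and let $c_j$ be the right endpoint of $B_j$ and the left endpoint of $B_{j+1}$, $0\le j\le r$. Call such a sequence a *block* and call $B_1,\dots,B_r$ its *inner* cells. Let $\mathcal A$ be the set of those strict ancestors of the $B_j$ which have one of $c_0,\dots,c_r$ as a division point.

Fix an integer $\Lambda\ge 3$. A *plan* $\pi$ is a block with $r+2\le\Lambda$ and $\#\mathcal A\le\Lambda$, together with a distinguished inner cell $B_s$. An outcome is *balanced* for $\pi$ if $\Theta(B_i)\le\Lambda\Theta(B_j)$ for all $i,j$.

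A plan acts on outcomes as follows. Let $z_j=F(c_j)$, let $z_*$ be the midpoint of $F(B_s)$, and let $\zeta=1/(2\Lambda^2)$. Let $\psi$ be the homeomorphism of $[0,1]$ which is the identity outside $F(B_0\cup\dots\cup B_{r+1})$, is affine on each $F(B_j)$, and satisfies

$$\psi(z_j)=z_*+\zeta(z_j-z_*),\qquad 0\le j\le r. \tag{4.1}$$

The transformation $\Psi_\pi$ replaces $F$ by $F'=\psi\circ F$ and leaves $\alpha$ alone.

**Lemma 4.1.** The transformation $\Psi_\pi$ is one-to-one and changes only the splits of cells in $\mathcal A$. For a balanced outcome, $F'$ maps every inner cell into $F(B_s)$. There is an $\eta>0$, depending only on $k$, $M$ and $\Lambda$, such that
$$\mathbb P(\Psi_\pi\mathcal B)\ge\eta\,\mathbb P(\mathcal B)$$
for every Borel set $\mathcal B$ of outcomes balanced for $\pi$.

*Proof:* Let $T$ be the set of all strict ancestors of the $B_j$. If $J\notin T$, then $\psi$ is affine on $F(J)$. If $J\in T\setminus\mathcal A$, then $F'=F$ at all division points of $J$. In both cases $V(J)$ is unchanged. For a balanced outcome, $|z_j-z_*|\le\Lambda^2\Theta(B_s)$, so (4.1) gives the assertion about inner cells.

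The splits of the cells in $T$ are equivalent to the values of $F$ at their interior division points. These values have joint density proportional to

$$\prod_{J\in T}\Big[\Theta(J)^{1-|u(J)|}\prod_{i\in E}\Theta(Ji)^{u(J)_i-1}\Big], \tag{4.2}$$

where $|u(J)|=\sum_iu(J)_i$. They are independent of $\alpha$ and of the other splits. In these coordinates $\Psi_\pi$ is the linear map (4.1), whose determinant is $\zeta^r$. Only the brackets with $J\in\mathcal A$ change. For a balanced outcome the slopes of $\psi$ lie between $\zeta$ and $1+\Lambda^2$, so each mass changes by a factor between these limits. Thus (4.2) changes by a bounded factor, and a change of variables completes the proof. □

**Theorem 4.1.** In the shifted model, the orbit of $x_0$ is almost surely trapped. In the unshifted model, with $0<x_0<1$, it is almost surely trapped or has 0 or 1 as a limit point.

*Proof:* Since $j_0$ is arbitrary, it suffices to show that $\mathbb P(\mathcal U)=0$.

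*Step 1. There are many plans.* Let $T_N^+=T_N\cup\{C_0,\dots,C_N\}$, and put
$$\xi(J)=-\log\min_iV_i(J)\ge\log2.$$
There are at most $2^{bs}$ sets of $s$ cells which are closed under passage to the parent. For each such set, $\mathbb E\exp(\frac12\sum\xi(J))\le K^s$ by (2.1). A union bound and Theorem 3.1 therefore give a constant $K_1$ such that the events
$$\mathcal U^N=\mathcal U\cap\Big\{\#T_N\le K_0N,\ \sum_{J\in T_N^+}\xi(J)\le K_1N\Big\}$$
satisfy $\mathbb P(\mathcal U\setminus\mathcal U^N)\to0$.

Work on $\mathcal U^N$. The children of cells in $T_N^+$ which are not themselves in $T_N^+$ will be called *leaves*. They tile $[0,1]$. Call the leaves $D_0,\dots,D_N$ *marked*. Every $C_n$ has a child which is an unmarked leaf.

Arrange the $C_n$ from left to right in $\lfloor(N+1)/4\rfloor$ successive groups of four. In each group, take the leftmost unmarked child of the first cell, the leftmost unmarked child of the fourth cell, and all leaves between them. This gives a block whose two end cells are unmarked and which has at least two marked inner cells. Distinguish the marked inner cell of least index. Different blocks have no leaf in common, so a cell belongs to the set $\mathcal A$ of at most $b+1$ blocks.

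Give each block the weight $\sum_{J\in\mathcal A}\xi(J)+\sum\ell_n$, the second sum being over its group of four. The total weight is at most $((b+1)K_1+K_0)N$. So, for a constant $K_2$, at least half of the blocks have weight at most $K_2$.

Consider such a block. It has $\#\mathcal A\le K_2/\log2$. Also $r+1\le k\,\#\mathcal A$, because the source of each $c_j$ is in $\mathcal A$. All cells on the paths from this source down to the parents of $B_j$ and $B_{j+1}$ are in $\mathcal A$ as well. Hence the levels of $B_j$ and $B_{j+1}$ differ by at most $\#\mathcal A$, and their masses differ by a factor of at most $e^{K_2}$. We can therefore fix a constant $\Lambda$ such that each of these blocks is a plan, the outcome is balanced for it, and its distinguished cell $D_i$ is at most $\Lambda$ levels below $W_i$.

Now fix $m$. Call one of these plans *good* if its set $\mathcal A$ contains no cell of level less than $m$. This excludes at most $(b+1)b^m$ of them. So, for large $N$, each outcome in $\mathcal U^N$ has at least $N/10$ good plans.

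*Step 2. A good plan traps the orbit.* Apply $\Psi_\pi$ to an outcome for which $\pi$ is good, and use primes for the new outcome. Let $i<n$ be the two least indices of marked inner cells. The function $F$ is unchanged on every marked leaf which is not inner. In particular,

$$x'_j=x_j\qquad\text{for }0\le j\le i, \tag{4.3}$$

and $\Phi'(D_j)\subset I_j$ for $i<j<n$. By Lemma 4.1, both $\Phi'(D_i)$ and $\Phi'(D_n)$ lie in $\Phi(D_i)\subset I_i$. Thus $h'$ maps each cell of the list
$$D_i,\ D_{i+1},\ \dots,\ D_n,\ D_{i+1}$$
into the interior of the next, through a single lap. So $D_{i+1}$ is a trap for $h'$ which contains $x'_{i+1}$.

*Step 3. Few plans lead to the same outcome.* A given new outcome arises from at most $K(N+1)$ good plans. For choose $i\le N$. By (4.3), the new outcome determines $x_i$ and $W_i$. There are then at most $\Lambda$ choices for the distinguished cell. The other cells, of which there are fewer than $\Lambda$, are determined one after another by their levels, and adjacent levels differ by at most $\Lambda$.

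*Step 4. Comparison.* Let $\mathcal T$ be the event that the orbit is trapped. Let $\mathcal E$ be an event depending only on $\alpha$ and the splits of level less than $m$. Let $\mathcal B_\pi$ be the set of outcomes in $\mathcal E\cap\mathcal U^N$ for which $\pi$ is good. By Step 2 and Lemma 4.1, $\Psi_\pi\mathcal B_\pi\subset\mathcal E\cap\mathcal T$. Hence, for large $N$,
$$\frac N{10}\,\mathbb P(\mathcal E\cap\mathcal U^N)\le\sum_\pi\mathbb P(\mathcal B_\pi)\le\frac1\eta\sum_\pi\mathbb P(\Psi_\pi\mathcal B_\pi)\le\frac{K(N+1)}\eta\,\mathbb P(\mathcal E\cap\mathcal T).$$
Let $N\to\infty$ to obtain
$$\mathbb P(\mathcal E\cap\mathcal U)\le K\,\mathbb P(\mathcal E\cap\mathcal T),$$
with $K$ independent of $m$ and $\mathcal E$. By the monotone class theorem, this inequality holds for every event $\mathcal E$. Take $\mathcal E=\mathcal U$. □

## 5. Attracting cycles

A trapped orbit converges to a cycle. To show that the cycle is a sink, we use a theorem of Banach (1925): a continuous function of bounded variation on a compact interval takes almost every value only finitely often.

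Call a periodic point *regular* if its orbit contains no cut point and no point of $\Phi^{-1}(Z)$.

**Lemma 5.1.** Almost surely, for every regular periodic point $z$, of least period $p$ say, the function $h^p(x)-x$ has an isolated zero at $z$ and changes sign there.

*Proof:* Given $z$, take a cell $J$ on its branch which contains no other point of its orbit, and let $J'$ be the next cell on the branch. There is an open interval $O$ about $\Phi(z)$, with rational endpoints, such that $\Gamma=h^{p-1}\circ G$ is continuous and strictly monotone on $O$, and the sets $h^j(G(O))$, $0\le j\le p-2$, miss $J$. Neither these properties nor the restriction of $\Gamma$ to $O$ depends on $V(J)$. There are countably many choices of $(p,J,J',O)$, so it suffices to treat one fixed choice.

Let $c$ be an endpoint of $J'$ interior to $J$. Condition on $\alpha$, on all splits except $V(J)$, and on the values of $\Phi$ at the other division points of $J$. Then $v=\Phi(c)$ has a conditional density. On $J'$,
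$$\Phi(x)=a+(v-a)f(x),$$
where the number $a$ and the monotone homeomorphism $f:J'\to[0,1]$ are fixed by the conditioning. On the open interval $\Gamma(O)\cap\operatorname{int}J'$, define
$$\tau(x)=a+\frac{\Gamma^{-1}(x)-a}{f(x)}.$$
Near $z$, the sign of $h^p(x)-x$ is that of $v-\tau(x)$ if $\Gamma$ is increasing, and the opposite if $\Gamma$ is decreasing.

The function $\tau$ does not depend on $v$. It is continuous and has bounded variation on compact subintervals. So, almost surely, all solutions of $\tau(x)=v$ are isolated. Also $v$ is almost surely not one of the countably many local extreme values of $\tau$. Hence $v-\tau$ changes sign at each solution. □

Here is the main result.

**Theorem 5.1.** Let $u$ satisfy (1.1) and let $G$ be piecewise monotone.

(a) In the shifted model, for each fixed $x_0\in[0,1]$, the orbit of $x_0$ almost surely converges to a sink.

(b) In the unshifted model, for each fixed $x_0\in(0,1)$, the orbit of $x_0$ almost surely converges to a sink or has 0 or 1 as a limit point.

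*Proof:* Apply Lemma 2.2(a) with each cut point in $(0,1)$ as the starting point. It shows that, almost surely, none of these points is periodic. Assume this and the conclusion of Lemma 5.1. By Theorem 4.1 and Lemma 2.2, it is enough to prove that every trapped orbit of distinct points converges to a sink.

Suppose $x_i$ lies in a trap $C$, with $h^q(C)\subset\operatorname{int}C$. The map $h^{2q}$ is continuous and increasing on $C$. So the points $x_{i+2qn}$ converge strictly monotonically to a fixed point $z\in\operatorname{int}C$ of $h^{2q}$, and the whole interval between $x_i$ and $z$ is attracted to $z$. The orbit of $z$ misses $\Phi^{-1}(Z)$. It lies in $(0,1)$, since $G$ maps laps onto open intervals. Thus $z$ is regular. Let $p$ be its least period.

If $h^p$ is decreasing near $z$, it carries the other side of $z$ into the side already known to be attracted. If $h^p$ is increasing, it moves nearby points toward $z$ on one side, and by Lemma 5.1 it does so on the other side too. In both cases the orbit of $z$ is a sink. □

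The *critical values* of $h$ will mean the one-sided limits of $G$ at the points of $Z$. They include the values of $h$ at its turning points and its one-sided limits at its jumps, and they are not random.

**Corollary 5.1.** In the shifted model, under (1.1), the following hold almost surely.

(a) The orbit of every critical value converges to a sink.

(b) The orbits of all points in an open set of Lebesgue measure one converge to sinks.

(c) There is no $h$-invariant probability which is absolutely continuous with respect to Lebesgue measure.

*Proof:* Part (a) uses Theorem 5.1 finitely many times. By Fubini's theorem, almost surely almost every point has a trapped orbit of distinct points which misses $\Phi^{-1}(Z)$. Such an orbit converges to a sink, as was just shown. By continuity along the orbit, so do the orbits of all nearby points. This proves (b). By the Poincaré recurrence theorem, an invariant probability carried by the set in (b) is carried by the sinks, of which there are countably many. This proves (c). □

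**Corollary 5.2.** The conclusions of Corollary 5.1 hold in the unshifted model, under (1.1), in each of these cases:

(a) the range of $G$ lies in a compact subset of $(0,1)$;

(b) $G$ is Lipschitz, $G$ maps $\{0,1\}$ into itself, and each urn holds equally many balls of every color.

*Proof:* In case (a), no orbit accumulates at 0 or 1. In case (b), $\lambda$ is Lebesgue measure, so $\mathbb E(b^mF(b^{-m}))^{1/2}\le e^{-\kappa m}$ by (2.1). Hence $F(x)=o(x)$ as $x\to0$, almost surely, and similarly at 1. It follows that $|h(x)-h(e)|\le|x-e|/2$ near each $e\in\{0,1\}$. So an orbit which meets or accumulates at $\{0,1\}$ converges to a sink contained in that set. The rest of the proof is the same as before. □

Case (b) includes the logistic map $G(y)=4y(1-y)$ composed with the Dubins–Freedman homeomorphism.

## 6. Homeomorphisms of the circle

Let $\mathcal H$ be the group of orientation preserving homeomorphisms of $\mathbb R/\mathbb Z$, with the uniform topology. Let $\mathcal M$ be the Borel set of those which have a finite, positive number of cycles, each of them attracting or repelling. In the shifted model, $\Phi \bmod 1$ is a random element of $\mathcal H$, which we again call $\Phi$.

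**Theorem 6.1.** If $u$ satisfies (1.1), then $\mathbb P(g\circ\Phi\in\mathcal M)=1$ for every $g\in\mathcal H$.

*Proof:* Identify the circle with $[0,1)$ and put $G(y)=g(y\bmod1)$ for $0\le y\le2$. This map is piecewise monotone, so $g\circ\Phi$ almost surely has a cycle by Theorem 5.1(a).

By Lemma 2.2(a), almost surely no cut point and no point of the finite set $G(Z)$ is periodic. So every periodic point is regular. All periodic points of an element of $\mathcal H$ have the same least period $p$. They form a closed set, whose points are isolated by Lemma 5.1, so there are finitely many. The change of sign in that lemma makes each cycle attracting or repelling. □

Following Christensen (1972), a Borel set $A$ in a Polish group is called *Haar null* if some Borel probability gives measure zero to $g_1Ag_2$ for all $g_1,g_2$ in the group.

**Corollary 6.1.** The set $\mathcal H\setminus\mathcal M$ is Haar null. In particular, the homeomorphisms with irrational rotation number form a Haar null set.

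*Proof:* Use the distribution of $\Phi$. The set $A=\mathcal H\setminus\mathcal M$ is invariant under conjugation. So $\Phi\in g_1Ag_2$ if and only if $g_2^{-1}g_1^{-1}\Phi\in A$, and this event has probability zero by Theorem 6.1. □

## 7. Remarks

Some restriction on the size of the urns is needed in Theorem 5.1. Let $k=1$ and put $8^m$ balls of each color in the urns of level $m$. By Chebyshev's inequality, the probability that some split of level $m$ differs from $1/2$ by more than $(3/4)^m$ is at most $(4/9)^m$. So $F$ is almost surely bi-Lipschitz. If $G(y)=Ly\bmod1$ and $L$ is large, then with probability close to one $h$ is uniformly expanding and has no sink. We have not determined the rate of growth at which the theorem first fails.

The class of trees satisfying (1.1) is closed under Bayesian updating, since $n$ observations add at most $n$ balls to any urn. So the results also hold when $F$ is drawn from a posterior Polya tree.

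Theorem 5.1 concerns a starting point chosen before $F$, and it does not remove topological chaos. If $G(y)=2y\bmod1$, for example, then $h$ is a circle map of degree two and has uncountably many orbits which converge to no cycle. The theorem says that any prescribed point almost surely avoids them.

Finally, apart from the case of circle homeomorphisms, the argument does not decide whether the number of sinks is finite.

## References

[1] Aizenman, M. and Grimmett, G. (1991). Strict monotonicity for critical points in percolation and ferromagnetic models. *J. Statist. Phys.* 63 817–835.

[2] Banach, S. (1925). Sur les lignes rectifiables et les surfaces dont l'aire est finie. *Fund. Math.* 7 225–236.

[3] Christensen, J.P.R. (1972). On sets of Haar measure zero in abelian Polish groups. *Israel J. Math.* 13 255–260.

[4] Darji, U.B., Elekes, M., Kalina, K., Kiss, V. and Vidnyánszky, Z. (2020). The structure of random homeomorphisms. *Israel J. Math.* 237 75–113. arXiv:1705.01884.

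[5] Downarowicz, T., Mauldin, R.D. and Warnock, T.T. (1992). Random circle homeomorphisms. *Ergodic Theory Dynam. Systems* 12 441–458.

[6] Dubins, L.E. and Freedman, D.A. (1967). Random distribution functions. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.* 2 183–214.

[7] Ferguson, T.S. (1974). Prior distributions on spaces of probability measures. *Ann. Statist.* 2 615–629.

[8] Graf, S., Mauldin, R.D. and Williams, S.C. (1986). Random homeomorphisms. *Adv. Math.* 60 239–359.

[9] Herman, M.R. (1977). Mesure de Lebesgue et nombre de rotation. *Lecture Notes in Math.* 597 271–293.

[10] Jakobson, M.V. (1981). Absolutely continuous invariant measures for one-parameter families of one-dimensional maps. *Comm. Math. Phys.* 81 39–88.

[11] Kozlovski, O., Shen, W. and van Strien, S. (2007). Density of hyperbolicity in dimension one. *Ann. of Math.* 166 145–182.

[12] Mauldin, R.D., Sudderth, W.D. and Williams, S.C. (1990). Polya trees and random distributions. Technical Report 550, University of Minnesota. Published in *Ann. Statist.* 20 (1992) 1203–1221.

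[13] Nogueira, A., Pires, B. and Rosales, R.A. (2018). Topological dynamics of piecewise λ-affine maps. *Ergodic Theory Dynam. Systems* 38 1876–1893.

[14] Pugh, C.C. (1967). The closing lemma. *Amer. J. Math.* 89 956–1009.

[15] Świątek, G. (1988). Rational rotation numbers for maps of the circle. *Comm. Math. Phys.* 119 109–128.
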